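# ON PSEUDO-GAMES PLAYED WITH LIMITED SECRET RANDOMNESS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Baños [2] proved that a player who knows only his own $m$ pure strategies in a repeated zero-sum game can hold his average loss to the value. If the losses have bounded second moments, the total excess over the value in $N$ plays is eventually at most $N^{(2m+1)/(2m+2)+\epsilon}$. This player selects each mixed strategy as a function of his earlier mixed strategies and losses. He makes no use of the pure strategies drawn, and his opponent can foresee every selection.

A player who draws and records his own pure strategies can reduce the expected excess to order $N^{1/2}$ when losses are bounded [1]. At every play he knows a random outcome that his opponent cannot foresee. We measure this advantage by its entropy and determine what each amount of it is worth.

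Let $m\ge2$ and $d=m-1$. Let $\Delta\subset\mathbb R^m$ be the simplex of player I's mixed strategies, with vertices $e_i$. Fix $1<\alpha\le2$ and put $\beta=\alpha/(\alpha-1)$.

A game $G$ consists of a measurable set of columns for player II and, for each row $i$ and column $b$, a law $P_{(i,b)}$ for the loss of player I, measurable in $b$. Let $\mathcal G$ be the class of games with $\int|x|^\alpha\,dP_{(i,b)}\le1$ for all $i,b$. Apart from scale, $\alpha=2$ is the hypothesis of [2]. A mixed strategy of player II determines a *mean vector* $g\in[-1,1]^m$, which lists the expected losses of the rows. Put
$$F(p)=\sup_g\langle g,p\rangle,\qquad v_G=\min_{p\in\Delta}F(p).$$

In subgame $t$ player I uses a mixed strategy $p_t$ and observes his loss $X_t$, but neither the row nor the column. A *rule* $P$ for him assigns to each history $(p_1,X_1,\dots,p_{t-1},X_{t-1})$ a *lottery*, that is, a finitely supported distribution on $\Delta$ from which $p_t$ is drawn. A rule $Q$ for player II may depend on $G$, on $P$ and on the whole past, but not on the current draw.

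Let $h_t$ be the entropy of the $t$th lottery, in natural units. We say that $P$ has *budget* $H$ for $N$ subgames if $E\sum_{t\le N}h_t\le H$ for all $G\in\mathcal G$ and all $Q$. The rules of [2] have budget $0$. A player who draws his own rows needs at most $N\log m$. By the chain rule, a player whose choices are functions of the history and of a finite secret seed has a budget equal to the entropy of the seed.

With $S_N=X_1+\dots+X_N$, define
$$\mathcal R(N,H)=\inf_P\ \sup_{G\in\mathcal G,\;Q}E(S_N-Nv_G),$$
the infimum being over rules of budget $H$. For $0<H\le N$ put
$$L=\log\frac{eN}H,\qquad \rho=\frac H{NL},\qquad
\phi(\rho)=\begin{cases}\rho^{d/\beta},&d<\beta,\\ \rho\log(e/\rho),&d=\beta,\\ \rho,&d>\beta.\end{cases}$$
For $H=0$ put $\rho=\phi(\rho)=0$. Our main result is the following.

**Theorem.** *Suppose that $\alpha=2$, or that $d\ne\beta$. Then for all $N\ge1$ and $0\le H\le N$,*
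$$\mathcal R(N,H)\asymp N\epsilon_*,\qquad \epsilon_*=\min\{N^{-1/(d+\beta)},\ (N\phi(\rho))^{-1/\beta}\}.\tag{1.1}$$
*For $\alpha=2$ the lower bound already holds for $m\times m$ games with random losses $\pm1$.*

Here and below, the constants in $\asymp$ and the positive constants $c,C$ depend only on $m$ and $\alpha$, unless stated otherwise.

Under second moments, $\mathcal R(N,H)$ thus has the order of the smaller of $N^{m/(m+1)}$ and the quantity in this table.

| | second term of the minimum | the terms meet when $H$ has order |
|---|---|---|
| $m=2$ | $N^{3/4}(L/H)^{1/4}$ | $N^{1/3}\log N$ |
| $m=3$ | $N/H^{1/2}$ | $N^{1/2}$ |
| $m\ge4$ | $N(L/H)^{1/2}$ | $N^{2/(m+1)}\log N$ |

A budget below the threshold improves only the constant, and excess of order $N^{1/2}$ requires a budget proportional to $N$.

A budget $H$ pays for about $N\rho$ experiments at unforeseeable times. The familiar rate for that many experiments is $N/(N\rho)^{1/2}$; see [4]. The table shows that, above the threshold, this rate is optimal when $m\ge4$. For $m=3$ it can be improved by exactly a factor of order $L^{1/2}$. For $m=2$ it can be improved by a power. If $H=N^{1/2}$, for example, the exponent is $5/8$, whereas the familiar rate gives $3/4$ and rules of budget $0$ give $2/3$. The same gain by a power appears for every $m$ once $\alpha$ is close enough to $1$.

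Section 2 proves the lower bound and Sections 3–5 prove the upper bound. Theorem 5.2 gives the corresponding almost sure exponents for a fixed game with bounded second moments. Earlier work is discussed in Section 6.

**2. Examples.** We construct games in which player II gains steadily while revealing little about the minimax strategy. Fix a rule of budget $H$. Let $\bar p_t$ be the mean of the $t$th lottery, and let $\sigma_t^2$ be the mean of $|p_t-\bar p_t|^2$ under that lottery. Player II can compute both. Call subgame $t$ *quiet* if $\sigma_t^2\le64\rho$.

**Lemma 2.1.** *For all $G\in\mathcal G$ and $Q$, the expected number of subgames $t\le N$ that are not quiet is at most $N/4$.*

**Proof.** The case $H=0$ is clear. Let $1-\pi$ be the largest atom of the lottery. Then $\sigma_t^2\le2\pi$. Also $h_t\ge\pi\log(1/\pi)$ and $h_t\ge-\log(1-\pi)\ge\pi$.

If $h_t\le4H/N$, it follows that $\pi\log(e/\pi)\le8H/N$. In particular $\pi\le8H/N$, so
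$$\log(e/\pi)\ge\max(1,L-\log8)\ge L/4.$$
Hence $\pi\le32\rho$, and the subgame is quiet. Every other subgame therefore uses more than $4H/N$ of the budget. ∎

Give $\Theta=\{\theta\in\Delta:\theta_i\ge1/(2m)\text{ for all }i\}$ its uniform distribution. A ball of radius $r$ has probability at most $Cr^d$. We may therefore choose
$$\delta=2^{-J}\asymp\max\{\rho^{1/\beta},N^{-1/(d+\beta)}\},$$
with $J$ a nonnegative integer, so that every ball of radius $\delta$ has probability at most $1/4$. Put $\epsilon=c_0\epsilon_*$, where $c_0$ will be small. Then $\epsilon/\delta\le Cc_0$.

For each $\theta\in\Theta$ we shall give a game $G_\theta$ of value $0$. Write $r_t=|\bar p_t-\theta|$. Player II *attacks* in subgame $t$ if it is quiet and $r_t\ge\delta$. He then uses the mean vector
$$g_i=\epsilon\,\langle e_i-\theta,\ \bar p_t-\theta\rangle/r_t^2.$$
Otherwise he uses $g=0$. In an attack, for all $p\in\Delta$,
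$$\langle g,\theta\rangle=0,\qquad |g_i|\le\sqrt2\,\epsilon/r_t,\qquad|\langle g,p\rangle-\epsilon|\le\epsilon|p-\bar p_t|/r_t.\tag{2.1}$$
In particular an attack has expected loss $\langle g,\bar p_t\rangle=\epsilon$.

Let $\mathbb P_\theta$ be the resulting law of the history. We compare it with a law $\mathbb P_0$ which does not involve $\theta$. We write KL for relative entropy. For two laws on $\{-1,1\}$ with means $x,y\in[-\frac12,\frac12]$, it is at most $2(x-y)^2$.

*Example 1 ($\alpha=2$).* The game $G_\theta$ is a weighted form of matching pennies. It has $m$ columns, and the loss in row $i$ and column $j$ is $\pm1$ with mean
$$\frac1{2m}\Big(\frac{1_{\{i=j\}}}{\theta_i}-1\Big).$$
Either player makes the expected loss $0$ by using $\theta$, so the value is $0$. Any $g$ with $\langle g,\theta\rangle=0$ and $|g_i|\le1/(2m)$ is produced by the mixed strategy $q_i=\theta_i(1+2mg_i)$. Thus the attacks are available when $c_0$ is small.

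Under $\mathbb P_0$ let the loss be $\pm1$, with mean $\epsilon$ in quiet subgames and mean $0$ in the others, whatever the row. Put $a_j=\epsilon^24^j$. Given the history, the divergence of the $\mathbb P_0$-law of $(p_t,X_t)$ from its $\mathbb P_\theta$-law is zero if the subgame is not quiet. By (2.1) it is always at most
$$Ca_0\quad\text{if }r_t<\delta,\qquad\quad C\rho a_j\quad\text{if }2^{-j}\le r_t<2^{1-j},\ 0\le j\le J.\tag{2.2}$$

*Example 2 ($\alpha<2$).* Here we use losses of a different size for each distance. For $0\le j\le J$ put
$$w_j=\tfrac14\big(1+\min(j,J-j)\big)^{-2},\qquad a_j=(8\epsilon2^j)^\beta w_j^{1-\beta},\qquad T_j=8\epsilon2^j/a_j.$$
Then $\sum a_jT_j^\alpha=\sum w_j\le1$, and $\sum a_j\le C(\epsilon/\delta)^\beta\le1$ for small $c_0$.

For $x\in[-\frac12,\frac12]^{J+1}$, let $\mu_x$ place masses $a_j(1\pm x_j)/2$ at $\pm T_j$ and the remaining mass at $0$. This law is affine in $x$, has mean $8\epsilon\sum2^jx_j$, and has absolute $\alpha$th moment at most $1$. Moreover
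$$\mathrm{KL}(\mu_x\|\mu_y)\le2\sum_ja_j(x_j-y_j)^2.$$
The columns of $G_\theta$ are all $m$-tuples of these laws whose mean vector is orthogonal to $\theta$. They include the column $(\mu_0,\dots,\mu_0)$, so the value is $0$.

Let $x^*=(\frac18,0,\dots,0)$. Under $\mathbb P_0$ the loss has law $\mu_{x^*}$ in quiet subgames and $\mu_0$ in the others. When player II does not attack, he uses $\mu_0$ in every row. To attack when $2^{-j}\le r_t<2^{1-j}$, he gives row $i$ the parameter obtained by adding $(g_i-\epsilon)/(8\epsilon2^j)$ to coordinate $j$ of $x^*$. By (2.1) this is allowed, and against $p$ it changes that coordinate by at most $|p-\bar p_t|/8$. So (2.2) holds again.

**Lemma 2.2.** *Under the hypotheses of the theorem, $\mathcal R(N,H)\ge cN\epsilon_*$.*

**Proof.** Apply the chain rule to the first $N$ subgames and average (2.2) over $\theta$. Since $\mathbb P_0$ does not depend on $\theta$,
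$$\int\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\,d\theta\le CN\Big(a_0\delta^d+\rho\sum_{j=0}^J2^{-jd}a_j\Big).$$
The sum is at most $C\epsilon^\beta$ times $2^{J(\beta-d)}$, $J+1$ or $1$, according as $d<\beta$, $d=\beta=2$ or $d>\beta$. In Example 2 this uses $w_j^{-1}\le4(1+J-j)^2$ when $d<\beta$, and $w_j^{-1}\le4(1+j)^2$ when $d>\beta$.

Now $2^J\le C\rho^{-1/\beta}$ and $\rho^{d/\beta}\le\phi(\rho)$. Therefore
$$\int\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\,d\theta\le CN\epsilon^\beta\big(N^{-d/(d+\beta)}+\phi(\rho)\big)\le Cc_0^\beta.\tag{2.3}$$
For small $c_0$, Pinsker's inequality makes the average total variation distance at most $1/4$.

Let $n_\theta\le N$ count the quiet subgames with $r_t\ge\delta$. It is a function of the history. The law $\mathbb P_0$ arises from a game in $\mathcal G$ with two columns and identical rows, so Lemma 2.1 applies to it. With the choice of $\delta$, this gives $\int E_0n_\theta\,d\theta\ge N/2$. Hence $\int E_\theta n_\theta\,d\theta\ge N/4$. Since $E_\theta S_N=\epsilon E_\theta n_\theta$, some $\theta$ has $E_\theta S_N\ge\epsilon N/4$. ∎

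**3. The class of rules.** From now on, $E_t$ denotes expectation given the whole past and player II's mixed strategy for subgame $t$. We write $g$ for the mean vector of that strategy.

Let $0<\tau\le1/16$. A *$\tau$-lottery* gives probability at least $1-3\tau$ to one interior point of $\Delta$, and the rest to the vertices. Drawing $e_i$ is called a *probe* of row $i$. The entropy of a $\tau$-lottery is at most $C\tau\log(e/\tau)$.

A *trial* of a set $D\subset\Delta$ with *price* $V\ge1$ is a procedure which receives a level $u\ge-1$ and a tolerance $\epsilon\in(0,1]$, plays successive subgames, and may stop. It must have the following properties for every $G\in\mathcal G$ and $Q$, conditionally on the play before it starts.

(a) There are adapted variables $\zeta_t\ge0$ with $E_t\zeta_t\le\epsilon$ such that, up to and including the time of stopping, the partial sums of $X_t-u-\epsilon-\zeta_t$ are at most $V\epsilon^{1-\beta}$.

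(b) If $F(\theta)\le u$ for some $\theta\in D$, the probability of ever stopping is at most $1/2$.

Running trials of several sets one after another gives a trial of their union, and the prices add.

A trial generates a rule for $N$ subgames as follows. Put $t_k=2^k\lceil V\rceil$ and $\epsilon_k=(V/t_k)^{1/\beta}$. Play $e_1$ in the first $t_0$ subgames, and set $u=-1$. If $N>t_0$, let $K$ be the largest index with $t_K<N$. Stage $k$, for $0\le k\le K$, consists of the subgames $t_k<t\le\min(t_{k+1},N)$.

During stage $k$, run the trial with level $u$ and tolerance $\epsilon_k$. Whenever it stops, raise $u$ by $\epsilon_k$ and start it afresh. At the end of the stage, abandon the current run and replace $u$ by $\max\{-1,\,u-(K-k)\epsilon_k\}$.

Our trials are built from *accounts*. An account starts at $0$. In subgame $t$ it is charged $\nu_t(Y_t-u-\epsilon)$, where the weight $\nu_t\in[0,1]$ is fixed beforehand and $Y_t$ is computed afterwards. The account closes when its balance first exceeds a limit $A$, and its weight is zero from then on.

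**4. The method of proof.** We need three elementary facts. The first is a form of the Dubins–Savage inequality [5], [9], for which we include a proof.

**Lemma 4.1.** *Let $\xi_t$ be adapted and $s_t\ge0$ predictable. Suppose that $E_t\xi_t\le-\epsilon s_t$ and $E_t|\xi_t|^\alpha\le\kappa^{\alpha-1}s_t$, where $\kappa>0$. Then for $A>0$,*
$$\Pr\Big(\sup_n\sum_{t\le n}\xi_t\ge A\Big)\le C\big(\kappa\epsilon^{1-\beta}/A\big)^{\alpha-1}.$$

**Proof.** Put $f(z)=\max(1,-z)^{1-\alpha}$ and $C_1=8/(\alpha-1)$. For $z<-1$ and all $x$,
$$f(z+x)\le f(z)+f'(z)(x+C_1|x|^\alpha).$$
Indeed, if $x\ge|z|/2$, the right side exceeds $1$. If $x\le-|z|/2$, the bracket is nonnegative and $f$ is nondecreasing. If $|x|<|z|/2$, the Taylor remainder of $(-z-x)^{1-\alpha}$ is at most $8f'(z)x^2/|z|\le8f'(z)|x|^\alpha$.

Define $b$ by $b^{\alpha-1}=C_1\kappa^{\alpha-1}/\epsilon$. For $x=\xi_t/b$ the bracket has nonpositive conditional mean. Since also $f\le1$, with equality on $[-1,\infty)$, the process $f\big((\sum_{t\le n}\xi_t-A)/b\big)$ is a nonnegative supermartingale. It reaches $1$ with probability at most $f(-A/b)\le(b/A)^{\alpha-1}$. Finally, $(\alpha-1)(\beta-1)=1$. ∎

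**Lemma 4.2.** *Suppose an account satisfies $\nu_t\le\kappa$, $E_t|\nu_tY_t|^\alpha\le\kappa^{\alpha-1}\nu_t$ and $A\ge\kappa\epsilon^{1-\beta}$. Then its balance at time $n$ is at most $3A+\sum_{t\le n}\zeta_t$, where $\zeta_t\ge0$ and $E_t\zeta_t\le\epsilon\nu_t$.*

**Proof.** Take $\zeta_t=|\nu_tY_t|1_{\{|\nu_tY_t|>A\}}$. Its conditional mean is at most $(\kappa/A)^{\alpha-1}\nu_t\le\epsilon\nu_t$. Before the closing charge the balance is at most $A$. That charge is at most $A+\zeta_t+\nu_t$, and $\nu_t\le A$. ∎

**Lemma 4.3.** *Let $\ell\ge1$, and let $O\subset\{1,\dots,2^\ell\}^2$ have at least $4^\ell/8$ elements. There is a probability distribution $\nu$ on $O$, with mean $z$, such that*
$$\nu(a)\le\frac{768}{\ell\,(1+|a-z|^2)}\qquad(a\in O).$$

**Proof.** Put $k(a,a')=(1+|a-a'|^2)^{-1}$. For $0\le i\le\ell$, divide the grid into $4^{\ell-i}$ blocks of side $2^i$. By the Schwarz inequality, at least $|O|^24^{i-\ell}$ ordered pairs from $O$ lie in a common block. Give each such pair weight $4^{-i}$ and sum over $i$. The total is at least $\ell4^\ell/64$.

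A pair which first shares a block at index $i$ receives total weight at most $\frac43\,4^{-i}$, and satisfies $1+|a-a'|^2\le2\cdot4^i$. Its weight is therefore at most $3k(a,a')$. Thus
$$\sum_{a,a'\in O}k(a,a')\ge\ell4^\ell/192.$$
There are fewer than $4^{\ell+1}$ midpoints, so the pairs with some one midpoint $z$ contribute $W\ge\ell/768$. Put $\nu(a)=k(a,2z-a)/W$ when both $a$ and $2z-a$ lie in $O$, and $\nu(a)=0$ otherwise. This distribution is symmetric about $z$ and satisfies the bound. ∎

The plan is to show that a trial of price $V$ yields excess $CV^{1/\beta}N^{1/\alpha}$, and then to find a trial of $\Delta$ with price $C/\phi(\tau)$.

To see where the three cases come from, take $\alpha=2$. One subgame estimates the loss of a strategy at distance $r$ with variance of order $1+r^2/\tau$. The integral of the reciprocal of this variance comes from small distances when $d=1$, and from large distances when $d\ge3$. When $d=2$, all scales between $\tau^{1/2}$ and $1$ contribute equally. Lemma 4.3 lets player I use these scales together, by dividing each loss among many accounts.

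**5. The proof.**

**Lemma 5.1.** *Let $D$ be closed, and put $v=\min_DF$. The rule generated by a trial of $D$ with price $V$ satisfies*
$$E\max_{0\le n\le N}(S_n-nv)\le CV^{1/\beta}N^{1/\alpha}.$$

**Proof.** If $N\le t_0$, the bound $2N$ suffices. Otherwise we show that the left side is at most $CN\epsilon_K$, which is enough because $t_K\ge N/2$. We use
$$V\epsilon_k^{1-\beta}=t_k\epsilon_k=2^{-(K-k)/\alpha}t_K\epsilon_K,\qquad t_0\le2t_0\epsilon_0.\tag{5.1}$$
Let $u_n$ be the level after subgame $n$ and any ensuing adjustment, with $u_n=-1$ for $n\le t_0$. Write
$$S_n-nv=(S_n-nu_n)+n(u_n-v).$$

Consider the first term. By (a), a run in stage $k$ adds at most $t_k\epsilon_k$, plus $\epsilon_k+\zeta_t$ for each of its subgames. If the run stops, raising the level subtracts at least $t_k\epsilon_k$. Each stage has at most one unfinished run. Lowering the level adds at most $2(K-k)t_k\epsilon_k$. Hence
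$$\max_n(S_n-nu_n)\le\sum_{t\le t_0}(|X_t|+1)+\sum_{t_0<t\le N}\zeta_t+\sum_{k\le K}2(1+K-k)t_k\epsilon_k.$$
By (5.1), the expectation is at most $CN\epsilon_K$.

For the second term, let $\Gamma_k-1$ count the runs in stage $k$ which have level at least $v$ and stop. By (b), $\Pr(\Gamma_k>j)\le2^{-j}$ for integers $j\ge0$. Let $W_k$ be the value of $(u-v)^+$ at the start of stage $k$. Throughout that stage, $u-v\le W_k+\Gamma_k\epsilon_k$. Since $v\ge-1$,
$$W_0=0,\qquad W_{k+1}\le W_k+\big(\Gamma_k-(K-k)\big)^+\epsilon_k.$$
It follows that
$$E\max_kW_k\le\sum_{k\le K}2^{1-(K-k)}\epsilon_k\le C\epsilon_K.$$
Finally, $\max_nn(u_n-v)\le N\max_kW_k+\sum_k2t_k\epsilon_k\Gamma_k$. By (5.1), this also has expectation at most $CN\epsilon_K$. ∎

**Lemma 5.2.** *A single point $p$ has a trial of price $C$ which uses no entropy.*

**Proof.** Play $p$, and keep one account with $\nu_t=1$, $Y_t=X_t$ and $A=C'\epsilon^{1-\beta}$. Stop when it closes. Lemma 4.2 gives (a). For $C'$ large, Lemma 4.1 applied to $\xi_t=X_t-F(p)-\epsilon$ gives (b). ∎

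**Lemma 5.3.** *Every $D\subset\Delta$ of diameter at most $r$ has a trial of price $C(1+r^\beta/\tau)$ which uses $\tau$-lotteries. It satisfies* (b) *with $1/4$ in place of $1/2$.*

**Proof.** Put $\delta=\min\{1,\max(mr,\tau^{1/\beta})\}$ and $\kappa=\delta^\beta/\tau\ge1$. The coordinatewise infimum of $D$ has coordinate sum at least $1-\delta$. Scaling it down gives $y\ge0$ with $\sum y_i=1-\delta$ and $D\subset y+\delta\Delta$. Define
$$c_1=\frac1{6m(2m+5)},\quad\gamma=\Big(\frac{c_1\epsilon}\delta\Big)^{\beta-1},\quad\lambda=\tau\gamma^\alpha,\quad\mu=3(2m+5)\lambda,\quad M=\frac\delta{\tau\gamma}.$$
Then $\lambda=(c_1\epsilon)^\beta/\kappa\le c_1$, and
$$m\mu\le\tfrac12,\quad M=\kappa(c_1\epsilon)^{1-\beta},\quad M\lambda=c_1\epsilon,\quad2mM\mu=\epsilon,\quad M^\alpha\lambda=\kappa^{\alpha-1}.\tag{5.2}$$

Player I keeps a vector $w\in\Delta$, initially uniform. He probes row $i$ with probability $\tau w_i$, and otherwise plays $(y+(\delta-\tau)w)/(1-\tau)$. This lottery has mean $y+\delta w$. If he probes row $i$ and the loss satisfies $\gamma|X|\le w_i/2$, he sets
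$$z_j=\gamma X\big(1-1_{\{j=i\}}/w_i\big)\qquad(1\le j\le m).$$
In all other cases he sets $z=0$. He then replaces $w$ by
$$w_j^+=(1-m\mu)w_j(1+z_j)+\mu.$$
Since $|z_j|\le\frac12$ and $\sum w_jz_j=0$, the vector stays in $\Delta$, with all coordinates at least $\mu$.

He keeps one account, with $\nu_t=1$, $Y_t=X_t$ and $A=C'\kappa\epsilon^{1-\beta}$, and stops when it closes. Lemma 4.2 gives (a) with price $3C'\kappa$.

For (b), let $\theta=y+\delta\pi$, where $\pi\in\Delta$, satisfy $F(\theta)\le u$. Put
$$T=\sum_j\pi_j/w_j,\qquad U=-\sum_j\pi_j\log(1+z_j),\qquad\Lambda(w)=-\sum_j\pi_j\log w_j\ge0.$$
Note that $T\ge1$ and $\lambda T\le1$.

Let $\tilde g_i$ be the mean of $X1_{\{\gamma|X|\le w_i/2\}}$ in row $i$. The moment assumption gives
$$|\tilde g_i-g_i|\le2\gamma^{\alpha-1}/w_i,\qquad E_tz_j=\tau\gamma(\langle\tilde g,w\rangle-\tilde g_j),\qquad E_t|z_j|^\alpha\le2\lambda/w_j.$$
For $|z|\le\frac12$ we have $-\log(1+z)\le-z+|z|^\alpha$ and $|\log(1+z)|\le2|z|$. Therefore
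$$E_tU\le-\tau\gamma\langle g,w-\pi\rangle+(2m+4)\lambda T,\qquad E_t|U|^\alpha\le8\lambda T.\tag{5.3}$$
Also $w_j^+\ge(1-m\mu)\,w_j(1+z_j)\,\big(1+2\mu/(3w_j)\big)$. Taking logarithms,
$$\Lambda(w^+)-\Lambda(w)\le U+2m\mu-\mu T/3.\tag{5.4}$$

Put $\xi=X-F(\theta)+M\big(U-(2m+5)\lambda T\big)$. Since $E_tX\le F(\theta)+\delta\langle g,w-\pi\rangle$, equations (5.2) and (5.3) give
$$E_t\xi\le-c_1\epsilon T,\qquad E_t|\xi|^\alpha\le C(1+M^\alpha\lambda T)\le C\kappa^{\alpha-1}T.$$
By (5.2) and (5.4),
$$X-u-\epsilon\le\xi-M\big(\Lambda(w^+)-\Lambda(w)\big).$$
So the balance is at most $\sum\xi_t+M\log m$. By Lemma 4.1, the account closes with probability at most $1/4$ when $C'$ is large. ∎

In the next two lemmas, $m=3$ and $\alpha=2$. The triangle $D_0=\{p\in\Delta:p_i\ge2\tau\text{ for all }i\}$ is the union of three parallelograms. Each is defined by requiring two of the barycentric coordinates of $D_0$ to be at most $\frac12$. Divide each parallelogram into a $2^n\times2^n$ array of congruent closed parallelograms. We call these *tiles of order $n$*. They have relative area $4^{-n}$ and diameter at most $2\cdot2^{-n}$.

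**Lemma 5.4.** *Let $\Pi$ be a tile of order $n$. Let $\ell\ge1$ satisfy $4^{-(n+\ell)}\ge\tau$, and let $0<\eta\le1$. There is a procedure, called a sieve, which uses $\tau$-lotteries and has these properties.*

(i) *It satisfies* (a) *with $V=C4^{-n}/(\eta\ell\tau)$.*

(ii) *If it stops, it retains fewer than one eighth of the tiles of order $n+\ell$ in $\Pi$.*

(iii) *If a given one of these tiles contains a point $\theta$ with $F(\theta)\le u$, that tile is discarded with probability at most $\eta$.*

**Proof.** Put $r=2^{-(n+\ell)}$, and index the small tiles by $a\in\{1,\dots,2^\ell\}^2$. Each has an account and a marked point $x_a$ in the tile, initially its centre. A tile is discarded when its account closes. The sieve stops when fewer than $4^\ell/8$ accounts remain open, so (ii) holds.

Before each subgame, apply Lemma 4.3 to the set of open accounts, and put $p=\sum\nu(a)x_a\in D_0$. Probe each row with probability $\tau$, and otherwise play $(p-\tau\mathbf 1)/(1-3\tau)$. This lottery has mean $p$.

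Let $\hat g=Xe_i/\tau$ after a probe of row $i$, and $\hat g=0$ otherwise. Charge account $a$ with weight $\nu(a)$ and
$$Y_a=X+\langle\hat g,x_a-p\rangle.$$
By the choice of $p$, the charges add up to exactly $X-u-\epsilon$. Moreover
$$E_t\hat g=g,\quad E_t|\hat g|^2\le3/\tau,\quad E_tY_a=\langle g,x_a\rangle,\quad E_tY_a^2\le2+2|x_a-p|^2/\tau.$$

The centre of tile $a$ is an affine function of $a$, and $\nu$ has mean $z$. Hence $|x_a-p|\le Cr(1+|a-z|)$. Since $r^2\ge\tau$, Lemma 4.3 shows that, with $\kappa=Cr^2/(\ell\tau)$ and $C$ large,
$$\nu(a)\le\kappa,\qquad\nu(a)E_tY_a^2\le\kappa,\qquad\nu(a)r^2E_t|\hat g|^2\le\kappa.\tag{5.5}$$
Give each account the limit $A=C'\kappa/(\eta\epsilon)$, and put $\gamma=\epsilon r^2/\kappa$. After each subgame, replace $x_a$ by the point $x_a^+$ of its tile nearest to $x_a-\gamma\nu(a)\hat g$.

Sum Lemma 4.2 over the $4^\ell$ accounts. Since the weights sum to $1$, this gives (a) with $V=3\cdot4^\ell A\epsilon$, which is (i).

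For (iii), let tile $a$ contain $\theta$, and put
$$\xi=\nu(a)\big(Y_a-F(\theta)-\epsilon\big)+\frac{|x_a^+-\theta|^2-|x_a-\theta|^2}{2\gamma}.$$
Projection onto a convex set does not increase distances. So the last term is at most
$$-\nu(a)\langle\hat g,x_a-\theta\rangle+\tfrac12\gamma\nu(a)^2|\hat g|^2,$$
and its absolute value is at most $2r\nu(a)|\hat g|$. By (5.5),
$$E_t\xi\le-\tfrac12\epsilon\nu(a),\qquad E_t\xi^2\le C\kappa\nu(a).$$
The balance of account $a$ is at most $\sum\xi_t+2\kappa/\epsilon$. For $C'$ large, Lemma 4.1 gives (iii). ∎

**Lemma 5.5.** *For $m=3$ and $\alpha=2$, the simplex has a trial of price $C/(\tau\log(e/\tau))$ which uses $\tau$-lotteries.*

**Proof.** Let $B=2^k$ be the largest power of two with $4^{-B}\ge\tau$. Then $k\ge1$ and $B\asymp\log(e/\tau)$.

Start with one of the three parallelograms. For $j=1,\dots,k$, sieve in turn all the tiles retained at the preceding step, using
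$$\ell_j=B2^{-j},\qquad\eta_j=2^{-j-2}.$$
This is allowed because $\sum\ell_j=B-1$. The tiles sieved at step $j$ have total relative area at most $8^{1-j}$. The values of $V$ for all the sieves therefore sum to at most
$$C\sum_j\frac{8^{1-j}}{\eta_j\ell_j\tau}\le\frac C{B\tau}.$$

The last survivors have order $B-1$ and total relative area at most $B^{-3}$. Apply Lemma 5.3 to each of them. Each price is at most $C/\tau$ times the relative area, so these prices sum to at most $C/(B^3\tau)$.

Suppose the parallelogram contains $\theta$ with $F(\theta)\le u$, and fix a nested sequence of tiles containing $\theta$. The procedure can stop only if one of these tiles is discarded or the trial of the last one stops. This has probability at most $\sum\eta_j+\frac14\le\frac12$. Thus each parallelogram has a trial of price $C/(B\tau)$.

Finally, $\Delta\setminus D_0$ is covered by $C\tau^{-1/2}$ sets of diameter at most $\tau^{1/2}$. By Lemma 5.3, their total price is at most $C\tau^{-1/2}\le C/(B\tau)$. ∎

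**Theorem 5.1.** *Suppose that $\alpha=2$ or $d\ne\beta$. Then* (1.1) *holds. The upper bound is attained by a rule which has $\sum_{t\le N}h_t\le H$ along every history and which satisfies, for all $G\in\mathcal G$ and $Q$,*
$$E\max_{0\le n\le N}(S_n-nv_G)\le CN\epsilon_*.\tag{5.6}$$

**Proof.** The lower bound is Lemma 2.2. We give one rule for each term of the minimum.

Let $D$ be an $r$-net of $\Delta$ with at most $Cr^{-d}$ points, where $r=N^{-1/(d+\beta)}$. Since $F$ is $\sqrt m$-Lipschitz, $\min_DF\le v_G+Cr$. By Lemmas 5.1 and 5.2 there is a rule using no entropy for which the left side of (5.6) is at most
$$CNr+Cr^{-d/\beta}N^{1/\alpha}\le CNr.$$

Now let $H>0$. Since $\rho\log(e/\rho)\le2H/N$, we can take $\tau=c\rho\le1/16$ so that every $\tau$-lottery has entropy at most $H/N$. The simplex has a trial of price $C/\phi(\tau)$ in each of the three cases:

- If $d>\beta$, apply Lemma 5.3 to $\Delta$.
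- If $d<\beta$, apply it to $C\tau^{-d/\beta}$ sets of diameter at most $\tau^{1/\beta}$ which cover $\Delta$.
- If $d=\beta=2$, apply Lemma 5.5.

As $\phi(\tau)\asymp\phi(\rho)$, Lemma 5.1 gives the bound $CN(N\phi(\rho))^{-1/\beta}$. ∎

We turn to the criterion of [2], in which one game is played forever. Let $0\le s\le1$. Say that a rule has *entropy exponent* $s$ if $E\sum_{t\le N}h_t=O(N^s)$, uniformly in $G$ and $Q$. Put
$$\psi=\begin{cases}\min\{2/3,\ (3-s)/4\},&m=2,\\ \min\{m/(m+1),\ 1-s/2\},&m\ge3.\end{cases}$$

**Theorem 5.2.** (i) *There is a rule of entropy exponent $s$ with the following property. For every game with uniformly bounded second moments, the bound being unknown, for every $Q$ and for every $\gamma>\psi$,*
$$\limsup_N\,(S_N-Nv_G)/N^\gamma\le0\quad\text{a.s.}$$

(ii) *For every rule of entropy exponent $s$ there are a game $G_\theta$ of Example 1 and a rule $Q$ such that, with positive probability, this upper limit is $+\infty$ for all $\gamma<\psi$.*

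**Proof.** Take $\alpha=2$, and divide time into blocks of lengths $2^k$, $k\ge1$.

(i) In block $k$ apply the rule of Theorem 5.1 to the losses divided by $k$. Use the budget $2^{ks}$, or $0$ if $s=0$. The combined rule has entropy exponent $s$.

For all large $k$ the rescaled game is in $\mathcal G$. By (5.6), the greatest excess $Z_k\ge0$ accumulated from the start of block $k$ to a time within it then satisfies $EZ_k\le Ck^22^{k\psi}$. Hence $\sum_k2^{-k\gamma}Z_k<\infty$ almost surely. This gives $\sum_{j\le k}Z_j=o(2^{k\gamma})$, which proves (i).

(ii) If $\psi=\frac12$, let player II always use $\theta$. Then $S_N$ is a simple random walk, and the law of the iterated logarithm applies.

Suppose $\psi>\frac12$. In block $k$ use the construction of Example 1 with $N=2^k$, with $H=\min(2^k,C_P2^{ks})$ for a large enough constant $C_P$ depending on the rule, and with $c_0/k$ in place of $c_0$. The game $G_\theta$ is the same in every block.

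The bound (2.3) for block $k$ is now $Cc_0^2/k^2$. Sum over $k$ and take $c_0$ small. We obtain a $\theta$ for which the laws $\mathbb P_0$ and $\mathbb P_\theta$ of the infinite history are within $1/4$ in total variation.

By Lemma 2.1, at least half of block $k$ is quiet with $\mathbb P_0$-probability at least $\frac12$. (When $H=N$, every subgame is quiet.) So with $\mathbb P_0$-probability at least $\frac12$ this happens for infinitely many $k$.

Under $\mathbb P_0$, the sum $S_N$ is a martingale with bounded increments plus a nondecreasing drift. The martingale is almost surely $O(N^{1/2}\log N)$. A block which is at least half quiet adds at least a constant multiple of $2^{k\psi}/k$ to the drift. The event in (ii) therefore has $\mathbb P_0$-probability at least $\frac12$, and $\mathbb P_\theta$-probability at least $\frac14$. ∎

**6. Remarks.**

1. Only secret randomness affects the order. The proof of Lemma 2.2 is unchanged if independent public coin tosses are added to the history free of charge. Budgets above $N$ give no further improvement in order, since every subgame is quiet when $\rho=1$.

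2. The theorem omits the cases $d=\beta\ge3$, that is, $m\ge4$ and $\alpha=(m-1)/(m-2)$. There the proofs give the upper bound with $\phi(\rho)=\rho$ and the lower bound with $\phi(\rho)=\rho\log^{2\beta-1}(e/\rho)$. We have not found the correct power of the logarithm. Nor have we studied how the constants depend on $m$.

3. At $s=0$, the exponent $m/(m+1)$ is below both the exponent proved in [2] and the exponent $(m+1)/(m+2)$ conjectured there under higher moments. That conjecture concerns Baños's particular rules, which we have not analysed. At this endpoint our upper bound is a grid search of the kind used in [2] and in continuum-armed bandit problems [10].

4. Securing the value of an unknown game was also studied by Megiddo [12]. Recent rates for this criterion appear in [14], [11] and [7], for a player who observes his own action. Neyman and Okada [13] and Hubáček, Naor and Ullman [6] bound the entropy of a player's *rows* in a known game, and our way of counting entropy follows that literature. Here the rows are drawn free of charge, so an informed player needs no budget at all. Kalyanaraman and Umans [8] economize on the random bits of an uninformed player in a different model.

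5. The closest quantitative precedent is the label efficient prediction of Cesa-Bianchi, Lugosi and Stoltz [4], from which we take the idea of probing at random times. Their lower bound concerns the best action in hindsight and a player who sees nothing between queries. It does not yield Lemma 2.2, where the benchmark is only the value and every loss is seen. Lemma 5.3 combines the importance weighting of [1] with truncation as in [3]. The marked points in Lemma 5.4 follow the projected gradient method of [15], and the change of measure in Lemma 2.2 is the usual one [1].
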